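\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{booktabs,tabularx}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{result}{Result}

\newcommand{\step}[2]{\par\smallskip\textsc{Step #1} \textit{(#2).}\ }
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Obs}{\mathcal{O}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\bra}[1]{\langle #1\rvert}
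\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\ketbra}[2]{\ket{#1}\bra{#2}}

\title[Weak Schur sampling is robust]{Weak Schur sampling is robust:\\ a short proof by highest-weight vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Visnevskyi and Man\v{c}inska that spectrum estimation by weak Schur sampling tolerates noisy inputs. If $n$ independent registers are each $\eps$-close to a $d$-dimensional state $\rho$, the expected error is at most $\eps+\eta(n,d)$, where $\eta(n,d)$ is the worst noiseless error. For an arbitrary input $\omega$, the term $\eps$ becomes $\frac1n\|\omega-\rho^{\otimes n}\|_{W_1}$. The known proof builds a joint measurement of two Young diagrams, applies the branching rule of the symmetric group, and quotes the O'Donnell--Wright theorem to bound $\eta(n,d)$. We use none of these. The noise term and the bound $\eta(n,d)\le d/(2\sqrt n)$ each follow by evaluating one operator on one highest-weight vector. Representation theory is quoted only to define the measurement.
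\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Weak Schur sampling (WSS) is the first step of the standard collective algorithms for learning a quantum state or its spectrum \cite{KW01,OW16}. Visnevskyi and Man\v{c}inska \cite{VM26} recently showed that its spectrum estimate survives imperfect state preparation: the errors on the individual copies do not add up. We prove their theorem in full, including the noiseless rate, from the definition of the measurement.

\subsection*{Setup}

Let $\rho$ be a state on $\C^d$, and let $\pp=\spec(\rho)$ list its eigenvalues in non-increasing order. Applied to a state $\omega$ of $n\ge1$ registers, WSS returns a partition $\lambda$ of $n$, and $\lambda/n$ serves as the estimate of $\pp$. We write $\Ex^\omega$ for the average over this outcome. The noiseless error is
\begin{equation}\label{eq:eta}
 \eta(n,d)\coloneqq\sup_{\sigma}\;\Ex^{\sigma^{\otimes n}}\bigl[\tfrac12\|\lambda/n-\spec(\sigma)\|_1\bigr],
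\end{equation}
where $\sigma$ ranges over the states on $\C^d$.

\subsection*{Motivation of the problem}

The known proof of robustness has two halves, with different tools. The first compares the noisy and the noiseless experiment. It uses Schur--Weyl duality to measure the labels of $n$ and of $n-1$ registers jointly, and the branching rule for $S_{n-1}\subset S_n$ to relate them. The second half, $\eta(n,d)=O(d/\sqrt n)$, rests on a theorem of O'Donnell and Wright \cite{OW16}, whose proof uses an exact moment formula for the Schur--Weyl distribution, the RSK correspondence and Greene's theorem. Our aim is to obtain both halves from one elementary observation.

\subsection{Our results}

We reprove the two main theorems of \cite{VM26}, namely Theorems~15 and~31 there, with the same hypotheses and constants.

\begin{result}[Product noise, Theorem~\ref{thm:product}]
If $\omega=\sigma_1\otimes\dots\otimes\sigma_n$ and every $\sigma_i$ has trace distance at most $\eps$ from $\rho$, then
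\[
 \Ex^\omega\bigl[\tfrac12\|\lambda/n-\pp\|_1\bigr]\le\eps+\eta(n,d),
 \qquad\text{and}\qquad \eta(n,d)\le\frac{d}{2\sqrt n}.
\]
\end{result}

\begin{result}[Arbitrary noise, Theorem~\ref{thm:w1}]
For every state $\omega$ of the $n$ registers,
\[
 \Ex^\omega\bigl[\tfrac12\|\lambda/n-\pp\|_1\bigr]\le\tfrac1n\|\omega-\rho^{\otimes n}\|_{W_1}+\eta(n,d),
\]
where $W_1$ denotes the quantum Wasserstein distance of \cite{DMTL21}.
\end{result}

The corresponding comparison for an arbitrary function of $\lambda$ is proved as well.

The idea is to write each half as an operator inequality whose worst case is a highest-weight vector (Lemma~\ref{lem:raise}). On such a vector the outcome of WSS is deterministic: $\lambda_a$ is simply the number of registers holding the letter $a$. To bound the influence of a register, we delete the largest letter that occurs in it. What remains is again a highest-weight vector, with one letter fewer (Proposition~\ref{prop:one}). To bound the statistical error, we note that on such a vector $\|\lambda-n\pp\|_2^2$ is the diagonal part of a sum of $d^2$ squares. The expectation of that sum is a variance of independent terms (Proposition~\ref{prop:squares}).

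\subsection{Applications}

\textit{The spectrum of an average state.} The variance computation does not need identical registers. It shows that on \emph{every} product input WSS estimates the spectrum of $\bar\sigma=\frac1n\sum_i\sigma_i$ with expected error at most $d/(2\sqrt n)$. This is the spectral part of a learning problem posed in \cite{DFMO25}. The bound given for it in \cite{VM26} has an additional term, the mean trace distance of the $\sigma_i$ from $\bar\sigma$.

\subsection{Connections to existing work}

\textit{The noise term.} Both results are due to \cite{VM26}, whose proof is the only earlier one we know. We take from it the one-box variation and the plan of approximating an outcome observable by one that ignores a register. Proposition~\ref{prop:one} is equivalent to \cite[Lemma~29]{VM26}, and it is the proof that differs. Summing one-register bounds is standard \cite{DMTL21}. Passing to the extreme coefficient of a highest-weight vector is a classical way to restrict the constituents of a tensor product \cite[Ch.~IX]{Kna02}. For $\C^d$ it gives the easy half of Pieri's rule, the unitary counterpart of the branching rule. We carry out this two-line computation directly on an eigenvector, which is why no joint measurement is needed.

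\textit{The statistical term.} The mean-square bound $d/n$ for identical copies is \cite[Thm.~1.1]{OW16}. Our inequality \eqref{eq:squares} is an operator counterpart of Lemmas~3.1 and~3.2 there. The extremal role of the highest weight already drives the analysis of Keyl and Werner \cite{KW01}, and reading the Casimir operator as a total variance goes back at least to \cite{DF77}. Rizzo et al.\ \cite[Lemma~27]{RGLEL26} and Datta \cite[Sec.~3]{Dat26} control the Schur label of a correlated source through its two-copy marginals. Proposition~\ref{prop:squares} is an estimate of that kind, and we claim no priority for its statement. Table~\ref{tab:compare} compares the two proofs of robustness.

\begin{table}[ht]
\small
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
Term & Proof in \cite{VM26} & This proof\\
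\midrule
Noise & Schur--Weyl duality, projectors in the group algebra of $S_{n-1}$, a joint measurement, the branching rule & Lemma~\ref{lem:raise} and one coefficient of an eigenvector\\
Statistical & Quoted from \cite{OW16} (moment formula, RSK, Greene's theorem, majorization) & Lemma~\ref{lem:raise} and the variance of an independent sum\\
\bottomrule
\end{tabularx}
\smallskip
\caption{The ingredients of each proof, beyond the definition of WSS.}
\label{tab:compare}
\end{table}

\subsection*{Organisation}

Sections~\ref{sec:prelim} and~\ref{sec:setup} contain the definitions. The proof occupies Section~\ref{sec:main}, and Section~\ref{sec:w1} deduces the statement for arbitrary inputs. Section~\ref{sec:open} comments on the limits of the method.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The trace distance is $T(\sigma,\rho)=\frac12\|\sigma-\rho\|_1$, and $\tr_i$ is the partial trace over register $i$. We let $\Y_n$ be the set of integer vectors $\lambda_1\ge\dots\ge\lambda_d\ge0$ with sum $n$, and $e_1,\dots,e_d$ the standard basis of $\R^d$.

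\subsection{Highest-weight vectors}

The computational basis of $(\C^d)^{\otimes n}$ consists of the words of length $n$ in the letters $1,\dots,d$. A nonzero vector has \emph{weight} $\lambda$ if it is a combination of words in which each letter $a$ occurs $\lambda_a$ times. Put
\[
 E_{ab}\coloneqq\sum_{i=1}^n\ketbra{a}{b}_i ,
\]
where the subscript names the register. Thus $E_{aa}$ counts the letter $a$, while $E_{ab}$ turns one $b$ into an $a$:
\begin{equation}\label{eq:comm}
 [E_{cc},E_{ab}]=(\delta_{ca}-\delta_{cb})E_{ab}.
\end{equation}
A vector $v$ of weight $\lambda$ is a \emph{highest-weight vector} if $E_{ab}v=0$ for all $a<b$.

\subsection{Weak Schur sampling}

The measurement is defined through the following textbook fact \cite[Lectures~14--15]{FH91}. The space $(\C^d)^{\otimes n}$ is an orthogonal sum of subspaces that are irreducible under the unitaries $U^{\otimes n}$. Each summand is invariant under all $E_{ab}$ and contains exactly one highest-weight vector up to scale. The weight of that vector lies in $\Y_n$ and is the \emph{label} of the irreducible representation.

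WSS is the measurement $\{\Pi_\lambda\}_{\lambda\in\Y_n}$, where $\Pi_\lambda$ projects onto the sum of the summands labelled $\lambda$. These are the isotypic projectors used in \cite{KW01,VM26}. For $f\colon\Y_n\to\R$ let
\[
 \Obs_f\coloneqq\sum_\lambda f(\lambda)\Pi_\lambda,
 \qquad\text{so that}\qquad \Ex^\omega[f]=\tr[\Obs_f\,\omega].
\]
We use only two consequences of the definition.
\begin{itemize}
\item[(W1)] $\Obs_f$ commutes with every $U^{\otimes n}$ and every $E_{ab}$.
\item[(W2)] If $v$ is a highest-weight vector of weight $\lambda$, then $\lambda\in\Y_n$ and $\Obs_fv=f(\lambda)v$.
\end{itemize}
The first holds because the summands are invariant. The second holds because each nonzero component of $v$ in a summand is itself a highest-weight vector of weight $\lambda$. We allow zero registers here, in which case the space is $\C$ and the only label is $0$.

\section{Problem setup}\label{sec:setup}

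In the product model of \cite{VM26}, register $i$ is prepared in a state $\sigma_i=\mathcal E_i(\rho)$, where $\mathcal E_i$ is any channel with $T(\mathcal E_i(\rho),\rho)\le\eps$. Constant channels are allowed. The \emph{admissible} inputs are therefore exactly the products $\bigotimes_i\sigma_i$ with $T(\sigma_i,\rho)\le\eps$ for all $i$.

\begin{definition}[One-box variation, \cite{VM26}]
For $f\colon\Y_n\to\R$, let $\Delta(f)$ be the maximum of $|f(\mu+e_j)-f(\mu+e_k)|$ over all $\mu\in\Y_{n-1}$ and all $j,k$ with $\mu+e_j,\ \mu+e_k\in\Y_n$.
\end{definition}

Since $\|e_j-e_k\|_1\le2$, the triangle inequality shows that the loss
\begin{equation}\label{eq:loss}
 L(\lambda)\coloneqq\tfrac12\|\lambda/n-\pp\|_1
 \qquad\text{has}\qquad \Delta(L)\le1/n .
\end{equation}

\section{Robustness under product noise}\label{sec:main}

We prove one lemma and apply it twice, once for each term of the error bound.

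\subsection{Only highest-weight vectors matter}

\begin{lemma}[Raising an eigenvector]\label{lem:raise}
Let $H=S+\sum_aq_aE_{aa}$, where $S$ is Hermitian and commutes with every $E_{ab}$, and $q_1\ge\dots\ge q_d$ are real. Then the largest eigenvalue $t$ of $H$ has an eigenvector that is a highest-weight vector.
\end{lemma}

\begin{proof}
As $H$ commutes with all $E_{aa}$, its $t$-eigenspace contains vectors of definite weight. Choose one, $v$, whose weight $\lambda$ is lexicographically largest. Suppose that $E_{ab}v\ne0$ for some $a<b$. By \eqref{eq:comm}, this vector has weight $\lambda+e_a-e_b$ and is an eigenvector of $H$ with eigenvalue $t+q_a-q_b$. This contradicts the maximality of $t$ if $q_a>q_b$, and that of $\lambda$ if $q_a=q_b$.
\end{proof}

\subsection{The noise term: deleting a letter}

\begin{proposition}[One-register bound]\label{prop:one}
Let $f\colon\Y_n\to\R$, and let $X$ be Hermitian with $\tr_iX=0$ for some register $i$. Then
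\[
 \bigl|\tr[\Obs_fX]\bigr|\le\Delta(f)\cdot\tfrac12\|X\|_1 .
\]
\end{proposition}

\begin{proof}
Write register $i$ as the last factor, so that $E_{ab}=E'_{ab}\otimes\id+\id\otimes\ketbra ab$, with $E'_{ab}$ acting on the other $n-1$ registers. For $\mu\in\Y_{n-1}$ let $g(\mu)$ be the least value of $f(\mu+e_j)$ with $\mu+e_j\in\Y_n$; the choice $j=1$ is always available. We first show that
\begin{equation}\label{eq:D}
 D\coloneqq\Obs_f-\Obs_g\otimes\id
 \qquad\text{satisfies}\qquad 0\preceq D\preceq\Delta(f)\,\id .
\end{equation}

\step{1}{choosing an eigenvector} Let $t$ be the largest or the smallest eigenvalue of $D$. By (W1), $D$ commutes with every $E_{ab}$. Lemma~\ref{lem:raise}, with $S=\pm D$ and $q=0$, gives a highest-weight vector $v$, of weight $\lambda$ say, with $Dv=tv$.

\step{2}{reading its last coefficient} Expand $v=\sum_kv_k\otimes\ket k$, and let $j$ be the largest index with $v_j\ne0$. For $a<b$, the coefficient of $\ket j$ in the equation $E_{ab}v=0$ is
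\[
 E'_{ab}v_j+\delta_{aj}v_b=0 .
\]
The second term vanishes, because $v_b=0$ for $b>j$. So $v_j$ is a highest-weight vector of the other registers, and its weight is $\mu=\lambda-e_j$. By (W2), applied to $v$ and to $v_j$, the coefficient of $\ket j$ in $Dv=tv$ is
\[
 f(\lambda)v_j-g(\mu)v_j=t\,v_j .
\]
Hence $t=f(\mu+e_j)-g(\mu)\in[0,\Delta(f)]$, which proves \eqref{eq:D}.

\step{3}{taking the trace} Since $\tr_iX=0$, we have $\tr[(\Obs_g\otimes\id)X]=0$, and the positive and negative parts $X_\pm$ of $X$ both have trace $\frac12\|X\|_1$. By \eqref{eq:D}, $\tr[\Obs_fX]=\tr[DX_+]-\tr[DX_-]$ is a difference of two numbers between $0$ and $\Delta(f)\cdot\frac12\|X\|_1$.
\end{proof}

\subsection{The statistical term: dropping off-diagonal squares}

\begin{proposition}[Statistical error]\label{prop:squares}
For any product state $\omega=\bigotimes_{i=1}^n\sigma_i$ with average $\bar\sigma=\frac1n\sum_i\sigma_i$,
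\[
 \Ex^\omega\bigl[\tfrac12\|\lambda/n-\spec(\bar\sigma)\|_1\bigr]\le\frac{d}{2\sqrt n}.
\]
In particular, $\eta(n,d)\le d/(2\sqrt n)$.
\end{proposition}

\begin{proof}
By (W1) we may rotate all registers by the same unitary, so assume that $n\bar\sigma=\diag(q)$ with $q_1\ge\dots\ge q_d$. Put $h(\lambda)=\|\lambda-q\|_2^2$ and $Z_{ab}=E_{ab}-\delta_{ab}q_a\id$. We first show that
\begin{equation}\label{eq:squares}
 \Obs_h\preceq\sum_{a,b}Z_{ab}^\dagger Z_{ab}.
\end{equation}

\step{1}{choosing an eigenvector} The right side of \eqref{eq:squares} equals $C-2\sum_aq_aE_{aa}+\|q\|_2^2\,\id$, where
\[
 C=\sum_{a,b}E_{ba}E_{ab}=nd\,\id+\sum_{i\ne k}\mathrm{SWAP}_{ik}.
\]
Each $E_{ab}$ treats all registers alike, so it commutes with $C$. It also commutes with $\Obs_h$. Thus Lemma~\ref{lem:raise} applies to $\Obs_h-\sum_{a,b}Z_{ab}^\dagger Z_{ab}$, with coefficients $2q_a$. The largest eigenvalue $t$ of this operator is attained at a unit highest-weight vector $v$, of weight $\lambda$ say.

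\step{2}{keeping the diagonal} By (W2) and $Z_{aa}v=(\lambda_a-q_a)v$,
\[
 t=\|\lambda-q\|_2^2-\sum_{a,b}\|Z_{ab}v\|^2=-\sum_{a\ne b}\|Z_{ab}v\|^2\le0,
\]
which proves \eqref{eq:squares}.

\step{3}{taking the trace} We have $Z_{ab}=\sum_i\bigl(\ketbra ab_i-\bra b\sigma_i\ket a\,\id\bigr)$. The summands act on different registers and have mean zero in the product state $\omega$. The cross terms therefore vanish, and
\[
 \Ex^\omega\|\lambda-q\|_2^2
 \le\sum_{a,b}\tr\bigl[\omega\,Z_{ab}^\dagger Z_{ab}\bigr]
 =\sum_{i}\sum_{a,b}\Bigl(\bra b\sigma_i\ket b-\bigl|\bra b\sigma_i\ket a\bigr|^2\Bigr)
 \le nd .
\]
By Cauchy--Schwarz, $\Ex^\omega\|\lambda-q\|_1\le\sqrt{d\cdot nd}$. Dividing by $2n$ gives the claim, and equal factors $\sigma_i$ give the bound on \eqref{eq:eta}.
\end{proof}

\subsection{The main result}

\begin{theorem}[Robustness under product noise]\label{thm:product}
Let $n\ge1$ and $\eps\ge0$, and let $\rho$ be a state on $\C^d$. For every admissible input $\omega$ and every $f\colon\Y_n\to\R$,
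\[
 \bigl|\Ex^\omega[f]-\Ex^{\rho^{\otimes n}}[f]\bigr|\le n\eps\,\Delta(f).
\]
Consequently,
\[
 \sup_{\omega\ \mathrm{admissible}}\Ex^\omega\bigl[\tfrac12\|\lambda/n-\pp\|_1\bigr]
 \le\eps+\eta(n,d)\le\eps+\frac d{2\sqrt n}.
\]
\end{theorem}

\begin{proof}
We have $\omega-\rho^{\otimes n}=\sum_iX_i$, where
\[
 X_i=\rho^{\otimes(i-1)}\otimes(\sigma_i-\rho)\otimes\sigma_{i+1}\otimes\dots\otimes\sigma_n .
\]
Here $\tr_iX_i=0$ and $\frac12\|X_i\|_1=T(\sigma_i,\rho)\le\eps$, so Proposition~\ref{prop:one} gives the first claim. For the second, take $f=L$ and use \eqref{eq:loss}, \eqref{eq:eta} and Proposition~\ref{prop:squares}.
\end{proof}

\begin{remark}[A shortcut when only the order of $\eta$ matters]
Mirsky's inequality states that $\|\spec(\sigma)-\spec(\rho)\|_1\le\|\sigma-\rho\|_1$ \cite[Ch.~IV]{Bha97}. With it, Proposition~\ref{prop:squares} alone gives
\[
 \Ex^\omega[L]\le T(\bar\sigma,\rho)+\frac d{2\sqrt n}\le\eps+\frac d{2\sqrt n}
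\]
for admissible $\omega$. This route replaces no registers, and it allows errors on different registers to cancel. Proposition~\ref{prop:one} supplies the exact term $\eta(n,d)$, general functions $f$, and correlated inputs.
\end{remark}

\subsection{Optimality of the noise floor}

For completeness we recall why the term $\eps$ is necessary, using a symmetric form of the two-point argument in \cite[Prop.~20]{VM26}. Let $d\ge2$ and $\eps\le\frac14$, and put $\rho_s=\diag(1-s,s,0,\dots,0)$. The input $\rho_\eps^{\otimes n}$ is admissible for both targets $\rho_0$ and $\rho_{2\eps}$, whose spectra are $2\eps$ apart in total variation. For any measurement and estimator run on this input, the two expected errors sum to at least $2\eps$. One of them is therefore at least $\eps$, whatever $n$ is.

\section{Beyond product noise: arbitrary inputs}\label{sec:w1}

\begin{definition}[Quantum $W_1$ distance, {\cite[Def.~7]{DMTL21}}]
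For states $\omega,\omega'$ of $n$ registers, $\|\omega-\omega'\|_{W_1}$ is the minimum of $\sum_ic_i$ over all decompositions
\begin{equation}\label{eq:w1}
 \omega-\omega'=\sum_{i=1}^nc_i\,(\tau_i-\tau_i'),
\end{equation}
where $c_i\ge0$ and $\tau_i,\tau_i'$ are states of the $n$ registers with $\tr_i\tau_i=\tr_i\tau_i'$.
\end{definition}

\begin{theorem}[Robustness for arbitrary inputs]\label{thm:w1}
For all states $\omega,\omega'$ on $(\C^d)^{\otimes n}$ and every $f\colon\Y_n\to\R$,
\[
 \bigl|\Ex^\omega[f]-\Ex^{\omega'}[f]\bigr|\le\Delta(f)\,\|\omega-\omega'\|_{W_1}.
\]
Consequently, for every state $\rho$ on $\C^d$,
\[
 \Ex^\omega\bigl[\tfrac12\|\lambda/n-\pp\|_1\bigr]\le\eta(n,d)+\tfrac1n\|\omega-\rho^{\otimes n}\|_{W_1}.
\]
\end{theorem}

\begin{proof}
In any decomposition \eqref{eq:w1}, the term $X_i=c_i(\tau_i-\tau_i')$ has $\tr_iX_i=0$ and $\frac12\|X_i\|_1\le c_i$. Apply Proposition~\ref{prop:one} to each term, sum over $i$, and minimise. For the second claim take $\omega'=\rho^{\otimes n}$ and $f=L$, and use \eqref{eq:loss} and \eqref{eq:eta}.
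\end{proof}

\section{Discussion and open questions}\label{sec:open}

The argument never computes an outcome probability, a character or a multiplicity. It rests on the collective symmetry (W1) and on the fact (W2) that WSS counts letters on highest-weight vectors. We end with two questions it does not answer.

\begin{enumerate}
\item \textbf{The eigenbasis.} The robustness of full tomography, asked for in \cite{VM26}, is not addressed here. The observable for the tomographic loss depends on the eigenbasis of $\rho$ and need not have the form required by Lemma~\ref{lem:raise}. Is it dominated by a useful operator of that form?
\item \textbf{The exact error for the average state.} Can $d/(2\sqrt n)$ in the first bound of Proposition~\ref{prop:squares} be replaced by $\eta(n,d)$? By Mirsky's inequality this would sharpen the error bound of Theorem~\ref{thm:product} to $T(\bar\sigma,\rho)+\eta(n,d)$.
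\end{enumerate}

\begin{thebibliography}{RGLEL26}

\bibitem[Bha97]{Bha97}
R.~Bhatia, \emph{Matrix Analysis}, Springer, 1997.

\bibitem[Dat26]{Dat26}
N.~Datta, \emph{Universal state merging for almost i.i.d.\ states}, arXiv:2611.32065 (2026).

\bibitem[DF77]{DF77}
R.~Delbourgo and J.~R.~Fox, \emph{Maximum weight vectors possess minimal uncertainty}, J.~Phys.~A \textbf{10} (1977), L233.

\bibitem[DFMO25]{DFMO25}
G.~De~Palma, M.~Fanizza, C.~Mowry and R.~O'Donnell, \emph{Non-iid hypothesis testing: from classical to quantum}, arXiv:2510.06147 (2025).

\bibitem[DMTL21]{DMTL21}
G.~De~Palma, M.~Marvian, D.~Trevisan and S.~Lloyd, \emph{The quantum Wasserstein distance of order 1}, IEEE Trans.\ Inf.\ Theory \textbf{67} (2021), arXiv:2009.04469.

\bibitem[FH91]{FH91}
W.~Fulton and J.~Harris, \emph{Representation Theory: A First Course}, Springer, 1991.

\bibitem[Kna02]{Kna02}
A.~W.~Knapp, \emph{Lie Groups Beyond an Introduction}, 2nd ed., Birkh\"auser, 2002.

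\bibitem[KW01]{KW01}
M.~Keyl and R.~F.~Werner, \emph{Estimating the spectrum of a density operator}, Phys.\ Rev.~A \textbf{64} (2001), 052311.

\bibitem[OW16]{OW16}
R.~O'Donnell and J.~Wright, \emph{Efficient quantum tomography}, STOC 2016, arXiv:1508.01907.

\bibitem[RGLEL26]{RGLEL26}
J.~Rizzo, F.~Girardi, L.~Lami, J.~Eisert and L.~Leone, \emph{Universal quantum coding}, arXiv:2609.38038 (2026).

\bibitem[VM26]{VM26}
V.~Visnevskyi and L.~Man\v{c}inska, \emph{Robustness of quantum spectrum estimation: weak Schur sampling under noisy inputs}, arXiv:2610.03582 (2026).

\end{thebibliography}

\end{document}
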